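\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\Vert #2)}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\rank}{rank}

\title{Sparse Calibration of Unfrustrated Ising Models\\ at Any Temperature by Iterative Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case trade-off between sparsity and likelihood for unfrustrated Ising models. These are the models whose couplings and fields all become non-negative after some spins are reversed. Nothing is assumed about the graph, the degrees or the temperature. Consider the greedy procedure which starts from the maximum spanning tree of mutual information and adds one link at a time, using exact marginals and refitting after each addition. We prove that on $N$ spins its Kullback--Leibler error after $t$ additions is at most $32N^2/t$. A quantized variant runs in randomized polynomial time. From $O(\varepsilon^{-2}\log N)$ observations of each pair of spins, it returns a model with $O(N/\varepsilon)$ links and error $\varepsilon N$. Both orders are optimal in the worst case, the first for between $N$ and $N^2/16$ links, the second for between $\log N$ and $N^{3/2}$ observations. For arbitrary data, we show that every local optimum of the $L_0$ penalized likelihood over ferromagnets is sparse and is nearly as likely as the best dense ferromagnet. This last result holds for interactions of any order. The upper bounds all come from one fact: the maximum entropy compatible with upper bounds on the disagreement probabilities is $4\sqrt2N$-Lipschitz in the square roots of these bounds.
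\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that $N$ binary variables are observed two at a time, and that a sparse Ising model is to be built from these observations. One would like to know how much likelihood must be given up for a given number of links, how many observations are needed, and whether the links can be found efficiently. These questions are hardest at low temperature, where correlations do not decay and the couplings can be arbitrarily large.

The available guarantees are of four kinds.
\begin{itemize}
\item For trees, the maximum spanning tree of mutual information is optimal~\cite{ChowLiu}. Its sample complexity is known without any condition on the couplings~\cite{DaPa,BGPV}.
\item For graphs with loops, neighborhood methods~\cite{Bresler,VMLC,KlMe} recover the graph from a number of samples which is exponential in the width $\max_i\sum_j|J_{ij}|$. For graph recovery an exponential dependence is unavoidable~\cite{SaWa}. These methods use more than pair statistics, although moments of order proportional to the width suffice~\cite{JSVLM}. With pair statistics alone, parameter estimation is computationally hard in general~\cite{Montanari}.
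\item Greedy feature induction~\cite{DDL} and regularized maximum entropy need only pair statistics. Their known bounds are of order $\|J\|_1^2/t$ after $t$ steps~\cite{SSZ} and $\|J\|_1\sqrt{\log N/n}$ for $n$ samples~\cite{DPS}. They become empty as the temperature goes to zero. For attractive models, a scaling algorithm is known to converge to the maximum likelihood estimate~\cite{LUZ}.
\item If the couplings are already known, the model can be thinned by cut or code sparsification~\cite{BSS,KPS}. Applied directly, this spends of order $N/\varepsilon^2$ terms or more for an error $\varepsilon N$. A sparsification designed for sampling zero-field ferromagnets, based on the random-cluster representation, is given in~\cite{FGZ}.
\end{itemize}
The closest statistical result concerns Gaussian variables. Soloff, Guntuboyina and Jordan~\cite{SGJ} showed that non-negative partial correlations alone allow an error per variable of order $\sqrt{\log N/n}$.

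Furtlehner, Han, Lasgouttes and Martin~\cite{FHLM} proposed to start from the optimal tree, which they call the \emph{Bethe reference point}, and to add or remove one link at a time by iterative proportional scaling (IPS). In Gaussian experiments this gave a sparsity--likelihood front comparable to that of $L_0$ penalization and much better than that of $L_1$ penalization. They gave no bound on this front. For Ising models they expected the method to be useful only for small corrections to a sparse model.

We show that, for unfrustrated Ising models, this strategy has the best possible worst-case order at every temperature, provided that the marginals of the current model are evaluated accurately. The factor $\|J\|_1$ of the earlier bounds is replaced by $N$. In particular, a mean connectivity $O(1/\varepsilon)$ and $O(\varepsilon^{-2}\log N)$ observations per pair always suffice for an error of $\varepsilon$ per spin. The guarantee concerns the distribution. We make no claim about recovering the graph, or about the accuracy of belief propagation on the resulting model.

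Section~\ref{sec:prelim} fixes notation and lists the classical tools that we use. Section~\ref{sec:entropy} proves the two inequalities on which the upper bounds rest. Section~\ref{sec:ips} derives the rate of the greedy procedure and analyzes the local optima of the $L_0$ penalized likelihood. Section~\ref{sec:noisy} gives the polynomial-time algorithm for noisy marginals, and Section~\ref{sec:lower} the matching lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Inverse Ising problem}
Let $s\in\{-1,1\}^N$ with $N\ge2$. It costs nothing to allow interactions of any order, so we fix a family $\A$ of non-empty subsets of $\{1,\dots,N\}$ and write $s_A=\prod_{i\in A}s_i$. Weights $w\in\mathbb R^{\A}$ define the model
\[
P_w(s)=\frac1{Z(w)}\exp\Bigl(-\sum_{A\in\A}w_A\mathbf 1_{\{s_A=-1\}}\Bigr).
\]
Its \emph{terms} are the sets $A$ with $w_A\neq0$, and $\|w\|_0$ is their number. \emph{Ising models} correspond to the family $\A_2$ of all singletons and pairs, with fields $h_i=w_{\{i\}}/2$ and couplings $J_{ij}=w_{\{i,j\}}/2$. A term which is a pair is called a \emph{link}.

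A \emph{ferromagnet} is a model with $w\ge0$. A model is \emph{unfrustrated} if it becomes a ferromagnet under a change of variables $s_i\mapsto\sigma_is_i$ with $\sigma\in\{-1,1\}^N$. This condition involves the fields as well as the couplings.

For any distribution $P$, let $S(P)$ be its entropy in nats, and set
\[
u_A(P)=P(s_A=-1),\qquad d_A(w)=u_A(P_w).
\]
For a pair, $u_A$ is the probability that the two spins disagree. For $u\in[0,\infty)^\A$ define
\[
\L_u(w)=\log Z(w)+\sum_Aw_Au_A,\qquad \Phi(u)=\inf_{w\ge0}\L_u(w).
\]
The function $\L_{u(P)}$ is the negative log-likelihood of $P$, so that
\begin{equation}\label{eq:kl}
\KL P{P_w}=\L_{u(P)}(w)-S(P).
\end{equation}
The error of the best ferromagnet, with no limit on its number of terms, is therefore
\begin{equation}\label{eq:best}
D^\star(P):=\inf_{w\ge0}\KL P{P_w}=\Phi(u(P))-S(P)\ge0,
\end{equation}
and it vanishes when $P$ is a ferromagnet. Applying (\ref{eq:kl}) to $P_w$ itself gives
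\begin{equation}\label{eq:split}
\L_u(w)=S(P_w)+\sum_Aw_A\bigl(u_A-d_A(w)\bigr).
\end{equation}
Finally, adding a real number $\kappa$ to the single weight $w_A$ changes $\L_u$ by
\begin{equation}\label{eq:step}
\Delta\L_u=\log\bigl(1+d_A(w)(e^{-\kappa}-1)\bigr)+\kappa u_A,
\end{equation}
and multiplies the odds $d_A/(1-d_A)$ by $e^{-\kappa}$.

\subsection{Bethe reference point and $1$-link correction}
Let $P$ and $Q$ have full support, with pair marginals $p_{ij}$ and $q_{ij}$. The Bethe reference point of $P$ is the tree model which reproduces the $p_{ij}$ along a maximum spanning tree of mutual information. The IPS update of $Q$ on a pair $(ij)$ is the distribution $Q'=Q\,p_{ij}/q_{ij}$. As observed in~\cite{FHLM},
\begin{equation}\label{eq:onelink}
\KL P{Q'}=\KL PQ-\KL{p_{ij}}{q_{ij}}.
\end{equation}
If $Q$ is an Ising model, then so is $Q'$, with at most one more link.

\subsection{Classical tools}
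\paragraph{Griffiths' inequalities}
For $w\ge0$ and any family $\A$, one has $d_A(w)\le1/2$, and $d_A(w)$ is non-increasing in every weight~\cite{KeSh}.

\paragraph{Hellinger and Chernoff bounds}
For distributions $p,q$ and any event $E$,
\begin{equation}\label{eq:hell}
\KL pq\ge\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2\ge\bigl(\sqrt{p(E)}-\sqrt{q(E)}\bigr)^2.
\end{equation}
Let $\kl(\cdot\Vert\cdot)$ be the divergence between Bernoulli laws. If $f$ is the frequency of an event of probability $p$ in $n$ independent trials, Chernoff's bound gives $\mathbb P(\kl(f\Vert p)>\gamma^2)\le2e^{-n\gamma^2}$. Hence, with probability at least $1-2e^{-n\gamma^2}$,
\begin{equation}\label{eq:chernoff}
|\sqrt f-\sqrt p|\le\gamma\qquad\text{and}\qquad|\sqrt{1-f}-\sqrt{1-p}|\le\gamma.
\end{equation}

\paragraph{Sampling}
A zero-field Ising ferromagnet, on any graph and with any non-negative couplings, can be sampled within total variation distance $\eta$ in time polynomial in the size of the input and in $1/\eta$~\cite{JeSi,RaWi}. Non-negative fields are covered by viewing them as couplings to one additional spin.

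\section{Weights and entropy of a ferromagnet}\label{sec:entropy}
\subsection{A bound on the total weight}
The sum of the weights of a ferromagnet can be arbitrarily large. It becomes $O(N)$ once each weight is multiplied by the square root of the probability that its term is violated. We need a sequential form of this fact. Throughout the paper,
\[
\Lambda=2\sqrt2\,N.
\]

\begin{lemma}\label{lem:weight}
Let $A_1,\dots,A_m\in\A$, repetitions being allowed, and let $w_1,\dots,w_m\ge0$. Let $d_j$ be the probability that $s_{A_j}=-1$ in the ferromagnet formed by the first $j$ weighted terms. Then $\sum_jw_j\sqrt{d_j}\le\Lambda$. In particular, every ferromagnet satisfies
\begin{equation}\label{eq:weight}
\sum_Aw_A\sqrt{d_A(w)}\le\Lambda.
\end{equation}
\end{lemma}

The proof combines three known devices: the random-cluster representation with its comparison to independent percolation~\cite{Grimmett}, sprinkling, and a count of rank increments as in the sampling lemma of~\cite{KKT}.

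\begin{proof}
View the sets $A_l$ as vectors over $\mathbb F_2$. Fix $j$, and for each $l\le j$ write
\[
\exp\bigl(-w_l\mathbf 1_{\{s_{A_l}=-1\}}\bigr)=e^{-w_l}+(1-e^{-w_l})\mathbf 1_{\{s_{A_l}=1\}}.
\]
Expanding the product represents the ferromagnet as follows. A set $\omega\subset\{1,\dots,j\}$ is drawn with probability proportional to
\[
2^{-\rank(\omega)}\prod_{l\in\omega}(1-e^{-w_l})\prod_{l\notin\omega}e^{-w_l},
\]
where the rank and the span of $\omega$ are those of $\{A_l:l\in\omega\}$. Then $s$ is drawn uniformly subject to $s_{A_l}=1$ for all $l\in\omega$. Given $\omega$, the product $s_{A_j}$ equals $1$ if $A_j$ lies in the span of $\omega$, and is a fair sign otherwise. Thus
\[
d_j=\tfrac12\,\mathbb P(A_j\notin\operatorname{span}\omega).
\]

Adding one element raises the rank by at most one. Whatever the state of the other elements, $l$ is therefore absent from $\omega$ with conditional probability at most
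\[
\frac{e^{-w_l}}{e^{-w_l}+(1-e^{-w_l})/2}=\frac2{1+e^{w_l}}\le e^{-w_l/2}.
\]
By revealing the elements one after another, we can couple $\omega$ with a subset of it from which each $l$ is absent independently, with probability $e^{-w_l/2}$.

That subset is distributed as the union of two independent copies of a set $\xi$ from which each $l$ is absent independently, with probability $e^{-w_l/4}$. If $A_j$ is outside the span of the union, it is outside the span of both copies. Hence
\[
d_j\le\tfrac12\pi_j^2,\qquad\text{where}\quad\pi_j=\mathbb P\bigl(A_j\notin\operatorname{span}(\xi\cap\{1,\dots,j\})\bigr).
\]

Now draw $\xi$ on all of $\{1,\dots,m\}$, one element at a time. Let $\pi_j^-$ be the probability that $A_j$ is outside the span just before step $j$. Then $\pi_j=e^{-w_j/4}\pi_j^-$, and the rank increases at step $j$ with probability
\[
(1-e^{-w_j/4})\pi_j^-=(e^{w_j/4}-1)\pi_j\ge\frac{w_j\pi_j}4.
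\]
The rank never exceeds $N$. Therefore $\sum_jw_j\pi_j\le4N$, which gives the first claim. Inequality (\ref{eq:weight}) follows because, by Griffiths' inequalities, including the later terms can only decrease $d_j$.
\end{proof}

\subsection{Stability of the maximum entropy}
By convex duality, $\Phi(u)$ is the largest entropy of a distribution $Q$ with $u_A(Q)\le u_A$ for all $A$. The optimal weights are the derivatives of $\Phi$, so Lemma~\ref{lem:weight} bounds its gradient in the variables $\sqrt{u_A}$.

\begin{theorem}\label{thm:entropy}
Let $u,v\in[0,\infty)^\A$ and $\delta\ge0$ satisfy $\sqrt{v_A}\le\sqrt{u_A}+\delta$ for all $A$. Then
\[
\Phi(v)\le\Phi(u)+2\Lambda\delta.
\]
Consequently, every distribution $Q$ with $\sqrt{u_A(Q)}\le\sqrt{u_A}+\delta$ for all $A$ satisfies
\begin{equation}\label{eq:entropy}
S(Q)\le\Phi(u)+2\Lambda\delta.
\end{equation}
When $u=u(P)$ for a ferromagnet $P$, this reads $S(Q)\le S(P)+4\sqrt2\,N\delta$.
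\end{theorem}

\begin{proof}
Put $u_A(t)=(\sqrt{u_A}+t)^2$ and $\varphi(t)=\Phi(u(t))$. Since $\Phi$ is non-decreasing in each coordinate, it suffices to bound $\varphi(\delta)$, and we may assume $\delta>0$.

Let $t>0$. We have $Z(w)\ge1$ and $u_A(t)>0$, so the infimum defining $\varphi(t)$ is attained at some $w\ge0$. Stationarity gives $d_A(w)=u_A(t)$ whenever $w_A>0$. Hence $\sum_Aw_A\sqrt{u_A(t)}\le\Lambda$ by (\ref{eq:weight}). Using the same $w$ at $t+\tau$, together with $\sqrt{u_A(t)}\ge t$, we get
\[
\varphi(t+\tau)-\varphi(t)\le\sum_Aw_A\bigl(2\tau\sqrt{u_A(t)}+\tau^2\bigr)\le\Bigl(2\tau+\frac{\tau^2}t\Bigr)\Lambda.
\]
Summing over finer and finer subdivisions of $[t,\delta]$ yields $\varphi(\delta)\le\varphi(t)+2\Lambda\delta$. As an infimum of continuous functions, $\varphi$ satisfies $\limsup_{t\to0}\varphi(t)\le\varphi(0)$. This proves the first claim. The others follow from (\ref{eq:best}).
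\end{proof}

Note that $Q$ is arbitrary in (\ref{eq:entropy}). Note also that the proof uses only the weights of the models at $t>0$, and never those of $P$. This is why no condition on the temperature appears.

\section{Link-by-link calibration with exact marginals}\label{sec:ips}
\subsection{Rate of the greedy construction}
The following procedure is the Ising version of Algorithm~1 of~\cite{FHLM}, with the refitting step performed after every addition. The target $P$ has full support, so the maximum likelihood models below exist.

\paragraph{Algorithm 1: Greedy link addition with refitting}
\begin{itemize}
\item[S1] INPUT: the pair marginals $p_{ij}$ of $P$. Let $Q_0$ be the Bethe reference point and $\mathcal G_0$ its spanning tree.
\item[S2] Find the pair maximizing $\KL{p_{ij}}{q_{ij}}$, where the $q_{ij}$ are the marginals of $Q_t$. Add it to $\mathcal G_t$ to form $\mathcal G_{t+1}$.
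\item[S3] Let $Q_{t+1}$ be the maximum likelihood Ising model on $\mathcal G_{t+1}$, with no constraint on the signs of its fields and couplings. Return to S2.
\end{itemize}

\begin{theorem}\label{thm:greedy}
If $P$ is an unfrustrated Ising model on $N$ spins, then for all $t\ge1$,
\[
\KL P{Q_t}\le\frac{32N^2}t.
\]
\end{theorem}

\begin{proof}
Reversing spins changes none of the entropies and divergences involved, so we may assume that $P$ is a ferromagnet. Let $D_t=\KL P{Q_t}$, and let $g_t$ be the maximum found in S2.

The model $Q_t$ has the same marginals as $P$ on all vertices and on all links of $\mathcal G_t$. Hence $\Ex_P\log Q_t=\Ex_{Q_t}\log Q_t$, that is,
\begin{equation}\label{eq:gap}
D_t=S(Q_t)-S(P).
\end{equation}
For $A\in\A_2$, the event $\{s_A=-1\}$ depends on at most two spins. By (\ref{eq:hell}), $\sqrt{u_A(Q_t)}\le\sqrt{u_A(P)}+\sqrt{g_t}$. Theorem~\ref{thm:entropy} then gives $D_t\le2\Lambda\sqrt{g_t}$.

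Refitting does at least as well as the update (\ref{eq:onelink}), so
\[
D_{t+1}\le D_t-g_t\le D_t-\frac{D_t^2}{32N^2}.
\]
We conclude as in the usual analysis of greedy methods~\cite{SSZ}. As long as $D_{t+1}>0$, the recursion gives $1/D_{t+1}\ge1/D_t+1/(32N^2)$, and the claim follows by summation.
\end{proof}

By the chain rule, $\KL PQ/N$ is the mean excess logarithmic loss of $Q$ when the spins are revealed one by one, in any fixed order, and each is predicted from the previous ones. Theorem~\ref{thm:greedy} shows that this loss is $O(1/K)$ at mean connectivity $K$, uniformly in $N$.

\subsection{Arbitrary fields and frustrated couplings}
For other Ising models we obtain only a weaker statement, which requires the pair tables to stay away from zero. Define the frustration of the couplings by
\[
F=\min_\sigma\sum_{i<j}\max(0,-J_{ij}\sigma_i\sigma_j).
\]

\begin{proposition}\label{prop:frustrated}
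Let $P$ be an Ising model with arbitrary fields and frustration $F$. Suppose that on every link of $P$ the four entries of $p_{ij}$ are at least $x\in(0,1/4]$. Then Algorithm~1 satisfies
\[
\KL P{Q_t}\le\frac{2(N+F)^2}{x^2t}.
\]
\end{proposition}

\begin{proof}
Reverse spins so that the minimum defining $F$ is attained at $\sigma\equiv1$. Define $P'$ by drawing one uniform variable $U\in[0,1]$ and setting $s_i=1$ exactly when $U\le P(s_i=1)$. Then $P'$ has the same magnetizations as $P$, and on every link
\[
\gamma_{ij}:=\Ex_{P'}s_is_j-\Ex_Ps_is_j=4\min\bigl(p_{ij}(1,-1),p_{ij}(-1,1)\bigr)\in[4x,2].
\]
The inequality $\KL{P'}P\ge0$ reads $\sum J_{ij}\gamma_{ij}\le S(P)-S(P')$, and the right side is at most $N\log2$. The positive couplings therefore sum to at most $(N\log2+2F)/(4x)$. It follows that $\|J\|_1\le(N+F)/x$.

The model $Q_t$ also has the same magnetizations as $P$. By (\ref{eq:gap}), the inequality $\KL{Q_t}P\ge0$ and Pinsker's inequality,
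\[
D_t\le\sum_{i<j}J_{ij}\bigl(\Ex_Ps_is_j-\Ex_{Q_t}s_is_j\bigr)\le\|J\|_1\sqrt{2g_t}.
\]
The recursion used above now gives $D_t\le2\|J\|_1^2/t$.
\end{proof}

\subsection{Local optima of the $L_0$ penalized likelihood}
The second algorithm of~\cite{FHLM} adds, modifies and deletes links, with a penalty $\nu$ per link. Its objective is not convex, so it can only be expected to reach a local optimum. Over ferromagnets, every local optimum turns out to be good. Here the data distribution and the family $\A$ are both arbitrary.

\begin{theorem}\label{thm:local}
Let $P$ be any distribution and let $\nu>0$. Suppose that $w\ge0$, and that $\KL P{P_w}+\nu\|w\|_0$ cannot be decreased by giving a single weight another non-negative value. Then
\[
\|w\|_0\le\frac{7N}{\sqrt\nu}\qquad\text{and}\qquad\KL P{P_w}\le D^\star(P)+6N\sqrt\nu.
\]
\end{theorem}

\begin{proof}
Write $u=u(P)$ and $d=d(w)$. We examine the three kinds of move.

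\emph{Modifying one term.} If $w_A>0$, stationarity gives $d_A=u_A$. Hence $\L_u(w)=S(P_w)$ by (\ref{eq:split}).

\emph{Adding one term.} Suppose that $w_A=0$ and $d_A>u_A$. The infimum of (\ref{eq:step}) over $\kappa>0$ is $-\kl(u_A\Vert d_A)$, so $\kl(u_A\Vert d_A)\le\nu$. By (\ref{eq:hell}), we thus have $\sqrt{d_A}\le\sqrt{u_A}+\sqrt\nu$ for every $A\in\A$. Now (\ref{eq:entropy}) gives $\L_u(w)\le\Phi(u)+2\Lambda\sqrt\nu$. Together with (\ref{eq:kl}) and (\ref{eq:best}), this is the second claim.

\emph{Removing one term.} If $w_A>0$, taking $\kappa=-w_A$ in (\ref{eq:step}) shows that
\[
\nu\le\log\bigl(1+d_A(e^{w_A}-1)\bigr)-w_Ad_A\le d_A(e^{w_A}-1-w_A).
\]
Consider the truncated weights $w'_A=\min(w_A,1)$, and let $d'=d(w')$. By Griffiths' inequalities, $d'\ge d$.
\begin{itemize}
\item If $0<w_A\le1$, then $\nu\le d_Aw_A^2$, so $w'_A\sqrt{d'_A}\ge\sqrt\nu$.
\item If $w_A>1$, lowering this weight alone to $1$ raises the odds of $\{s_A=-1\}$ to at least $d_Ae^{w_A-1}\ge\nu/e$. The probability of this event is then still at most $1/2$, so it is at least $\nu/(2e)$. Lowering the other weights can only increase it. Hence $w'_A\sqrt{d'_A}\ge\sqrt{\nu/(2e)}$.
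\end{itemize}
Applying (\ref{eq:weight}) to $w'$ gives $\|w\|_0\le\Lambda\sqrt{2e/\nu}\le7N/\sqrt\nu$.
\end{proof}

\paragraph{Interactions of any order}
If $P$ is a ferromagnet, all $u_A(P)$ are positive. The penalized objective is then coercive and lower semicontinuous on $\{w\ge0\}$, so it has a minimizer. Take $\nu=(7N/m)^2$. We find that every ferromagnet, even one with exponentially many multi-spin terms, is within $42N^2/m$ of a ferromagnet with at most $m$ terms.

\paragraph{Comparison with the $L_1$ penalty}
Let $P$ be a zero-field ferromagnet on the complete graph with equal couplings. With a uniform $L_1$ penalty, the objective is strictly convex and invariant under permutations of the spins. Its minimizer therefore contains either every link or none. With no link the error is $N\log2-S(P)$, which is of order $N$ at low temperature. So the $L_1$ path contains no good sparse model in this example, in line with the Gaussian experiments of~\cite{FHLM}.

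\section{Calibration from noisy marginals in polynomial time}\label{sec:noisy}
\subsection{Quantized scaling}
Algorithm~1 needs exact marginals, and its intermediate models may be frustrated, which can make those marginals hard to compute. We now keep the weights non-negative and move them by fixed amounts. Forward and backward steps of fixed size are also used in the stagewise lasso~\cite{ZhYu}. Here the step depends on the term, in the way dictated by Lemma~\ref{lem:weight}.

Let $P$ be any distribution, $u=u(P)$ and $\delta\in(0,1)$. The input consists of numbers $r_A\ge0$ such that
\begin{equation}\label{eq:input}
|r_A-\sqrt{u_A}|\le\delta\qquad(A\in\A).
\end{equation}
They need not come from any joint distribution. Set
\[
a_A=r_A+\delta,\qquad\kappa_A=\frac\delta{a_A}\in(0,1],\qquad b_A=\sqrt{d_A(w)},
\]
so that $\sqrt{u_A}\le a_A\le\sqrt{u_A}+2\delta$. We track the objective $\L_{a^2}$, where $a^2=(a_A^2)_{A\in\A}$. The index $A$ is omitted in the next two computations.

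\paragraph{Adding one unit}
Suppose that $b\ge a+\delta=a(1+\kappa)$, and raise $w_A$ by $\kappa$. By (\ref{eq:step}) and $1-e^{-\kappa}\ge\kappa/(1+\kappa)$,
\begin{equation}\label{eq:add}
\Delta\L_{a^2}\le-b^2(1-e^{-\kappa})+\kappa a^2\le-a^2\kappa(1+\kappa)+\kappa a^2=-\delta^2.
\end{equation}
Moreover, the move does not overshoot. Since $(1+\kappa)^2\ge e^\kappa$ on $[0,1]$, the new value of $d_A$ satisfies
\begin{equation}\label{eq:overshoot}
d_A^{\,\mathrm{new}}\ge b^2e^{-\kappa}\ge a^2.
\end{equation}

\paragraph{Removing one unit}
Suppose that $b\le a-\delta=a(1-\kappa)$, and lower $w_A$ by $\kappa$. By (\ref{eq:step}) and $(1-\kappa)(e^\kappa-1)\le\kappa$,
\begin{equation}\label{eq:remove}
\Delta\L_{a^2}\le b^2(e^\kappa-1)-\kappa a^2\le a^2\kappa(1-\kappa)-\kappa a^2=-\delta^2.
\end{equation}

\paragraph{Algorithm 2: Quantized scaling with backtracking}
\begin{itemize}
\item[S1] INPUT: $\delta$ and the numbers $r_A$. Set $w=0$.
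\item[S2] Obtain estimates $\hat b_A$ with $|\hat b_A-b_A|\le\delta$ for all $A$.
\item[S3] Make any one move of the following two types. Raise $w_A$ by $\kappa_A$ for some $A$ with $\hat b_A\ge a_A+2\delta$, or lower $w_A$ by $\kappa_A$ for some $A$ with $w_A>0$ and $\hat b_A\le a_A-2\delta$.
\item[S4] If no move was available, return $w$. Otherwise go to S2.
\end{itemize}
Each $w_A$ is always a non-negative integer multiple of $\kappa_A$, so every intermediate model is a ferromagnet.

\begin{theorem}\label{thm:quantized}
For any distribution $P$, any family $\A$ and any input satisfying (\ref{eq:input}), Algorithm~2 stops after at most $N\log2/\delta^2$ moves. At all times $\|w\|_0\le3N/\delta$, and the output satisfies
\[
\KL P{P_w}\le D^\star(P)+46N\delta.
\]
\end{theorem}

\begin{proof}
The objective $\L_{a^2}$ starts at $N\log2$ and is non-negative on $\{w\ge0\}$. The tests in S3 imply the hypotheses of (\ref{eq:add}) and (\ref{eq:remove}), so every move lowers it by at least $\delta^2$. This bounds the number of moves.

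Regard each raise as creating a unit, that is, a copy of the term $A$ with weight $\kappa_A$. Regard each lowering as deleting one such unit. At any given time, list the existing units in order of creation. When the $j$-th was created, all the earlier ones on the list were present, possibly along with others. Let $A$ be its set. By (\ref{eq:overshoot}) and Griffiths' inequalities, the event $\{s_A=-1\}$ has probability at least $a_A^2$ in the ferromagnet formed by the first $j$ units. Lemma~\ref{lem:weight} therefore gives
\begin{equation}\label{eq:invariant}
\sum_Aw_Aa_A\le\Lambda.
\end{equation}
Every unit contributes $\kappa_Aa_A=\delta$ to this sum. So there are at most $\Lambda/\delta\le3N/\delta$ units.

When the algorithm stops, $b_A\le a_A+3\delta\le\sqrt{u_A}+5\delta$ for all $A$. By (\ref{eq:entropy}),
\[
S(P_w)\le\Phi(u)+10\Lambda\delta.
\]
Also $b_A\ge a_A-3\delta$ whenever $w_A>0$. For such $A$,
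\[
u_A-b_A^2\le a_A^2-b_A^2\le2a_A(a_A-b_A)\le6\delta a_A.
\]
By (\ref{eq:split}) and (\ref{eq:invariant}), we obtain $\L_u(w)\le\Phi(u)+16\Lambda\delta$. Since $16\Lambda\le46N$, the claim follows from (\ref{eq:kl}) and (\ref{eq:best}).
\end{proof}

\subsection{Pairwise observations and unknown signs}
We return to the family $\A_2$. Each pair of spins is observed in $n$ independent draws from $P$. Different pairs may share their draws or use separate ones.

\begin{theorem}\label{thm:learning}
Let $\delta,\eta\in(0,1)$ and $n\ge4\delta^{-2}\log(4N^2/\eta)$. In each of the two cases below, a randomized algorithm running in time polynomial in $N$, $n$, $1/\delta$ and $1/\eta$ returns, with probability at least $1-\eta$, an Ising model $Q$ with at most $3N/\delta$ links and the stated error.
\begin{itemize}
\item[(i)] If $P$ is any distribution, then $\KL PQ\le D^\star(P)+46N\delta$.
\item[(ii)] If $P$ is an unfrustrated Ising model, whose signs need not be known, then $\KL PQ\le46N\delta$.
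\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $|\A_2|\le N^2$. With probability at least $1-\eta/2$, the bounds (\ref{eq:chernoff}) hold with $\gamma=\delta/2$ for the frequencies $f_A$ of all the events $\{s_A=-1\}$. Take for $r_A$ a non-negative rational within $\delta/2$ of $\sqrt{f_A}$. Then (\ref{eq:input}) holds.

Carry out S2 by sampling the current ferromagnet, whose weights are at most $3N/\delta$. By (\ref{eq:chernoff}), $O(\delta^{-2}\log(N/(\delta\eta)))$ fresh exact samples per round make all the estimates correct, in all of the at most $1+N\log2/\delta^2$ rounds, with probability at least $1-\eta/4$. Replace these by approximate samples whose total variation errors sum to at most $\eta/4$. This takes polynomial time by the sampling result of Section~\ref{sec:prelim}. The run is aborted if it exceeds the proved number of moves or of units. Theorem~\ref{thm:quantized} gives the claim.

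(ii) Let $\sigma$ turn $P$ into a ferromagnet. Let $p_A\le1/2$ be the probability of $\{\sigma_As_A=-1\}$, and let $f_A$ now be the frequency of this event. Assume again that (\ref{eq:chernoff}) holds with $\gamma=\delta/2$. Although $\sigma$ is unknown, $\min(f_A,1-f_A)$ is observed. Take $r_A\ge0$ within $\delta/2$ of its square root, and run Algorithm~2. At the end, give each weight the sign of the empirical mean of $s_A$.

If $f_A<1/2$, then $|r_A-\sqrt{p_A}|\le\delta$, and the sign assigned to $A$ is $\sigma_A$. If $f_A\ge1/2$, then
\[
\sqrt{p_A}-\frac\delta2\le\frac1{\sqrt2}-\frac\delta2\le\sqrt{1-p_A}-\frac\delta2\le\sqrt{1-f_A}\le\sqrt{f_A}\le\sqrt{p_A}+\frac\delta2.
\]
So $|r_A-\sqrt{p_A}|\le\delta$ in this case too. Furthermore $a_A\ge1/\sqrt2\ge b_A$ throughout the run, so $w_A$ is never raised and its sign does not matter.

The algorithm thus receives a valid input for the ferromagnet obtained from $P$ by $\sigma$. Restoring the signs applies the same change of variables to its output, which preserves the divergence.
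\end{proof}

For $\eta=1/N$ and the smallest admissible $\delta$, the error in (ii) is $O(N\sqrt{\log N/n})$.

\section{Optimality of the rates}\label{sec:lower}
In this section $c,c',c_1$ denote positive absolute constants.

\subsection{Number of links}
\begin{theorem}\label{thm:lowerlinks}
For $N\le m\le N^2/16$, there is a zero-field Ising ferromagnet $P$ on $N$ spins with the following property. Every Ising model $Q$ with at most $m$ links, and with fields and couplings of any sign, satisfies $\KL PQ\ge cN^2/m$.
\end{theorem}

\begin{proof}
Let $k=\lceil16m/N\rceil$, so that $16\le k\le N$. Form $\lfloor N/k\rfloor\ge N/(2k)$ disjoint blocks of $k$ spins. Couple all pairs inside each block with $J=1/(2k)$, and leave the remaining spins free.

Let $M$ be the sum of the spins in a block, and let $U$ be the uniform law on that block. The density of the block with respect to $U$ is proportional to $e^{M^2/4k}$. With $G$ a standard Gaussian variable,
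\[
\Ex_Ue^{M^2/4k}=\Ex\,\cosh^k\bigl(G/\sqrt{2k}\bigr)\le\Ex\,e^{G^2/4}=\sqrt2.
\]
So this density is everywhere at least $1/\sqrt2$.

The function $f=\log(Q/P)$ is a polynomial of degree two, and $\KL PQ=\log\Ex_Pe^{f-\Ex_Pf}$. The law $P$ is invariant under reversing any block or any free spin. Averaging $f$ over these symmetries removes the fields and all links which are not inside a block. By Jensen's inequality and the independence of the blocks,
\[
\KL PQ\ge\sum_B\log\Ex_Pe^{g_B},
\]
where $g_B$ is the quadratic part of $f$ inside block $B$, centered under $P$. Every summand is non-negative.

At most $4m/(k(k-1))\le4N/(15k)$ blocks contain more than $k(k-1)/4$ links of $Q$. Hence at least $N/(5k)$ blocks lack half or more of their links. In such a block, Parseval's identity gives
\[
\Ex_Ug_B^2\ge\frac{k(k-1)}4\cdot\frac1{4k^2}\ge\frac1{20}.
\]
Bonami's inequality for polynomials of degree two states that $\Ex_Ug_B^4\le81(\Ex_Ug_B^2)^2$~\cite{ODonnell}. By the Paley--Zygmund inequality, $U(g_B^2\ge1/40)\ge1/324$. The function $\psi(y)=e^y-1-y$ is non-negative, and it is bounded away from zero on $\{y^2\ge1/40\}$. Therefore
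\[
\Ex_Pe^{g_B}=1+\Ex_P\psi(g_B)\ge1+\frac1{\sqrt2}\Ex_U\psi(g_B)\ge1+c'.
\]
Summing over these blocks and using $k\le17m/N$ proves the claim.
\end{proof}

\subsection{Number of observations}
The next bound holds even if the estimator sees complete configurations, has unlimited computing time and may return any distribution.

\begin{theorem}\label{thm:lowersamples}
Let $N$ be large enough and $\log N\le n\le N^{3/2}$. For every estimator $\hat Q$ based on $n$ independent configurations, there is a zero-field Ising ferromagnet $P$ on $N$ spins such that, with probability at least $1/3$,
\[
\KL P{\hat Q}\ge cN\sqrt{\frac{\log N}n}.
\]
\end{theorem}

\begin{proof}
\emph{A random ferromagnet.} Let $\theta=\sqrt{c_1\log N/n}$, where $c_1\le1$ is chosen below. Set $k=\lfloor1/\theta\rfloor$, $L=\lfloor N/(2k)\rfloor$ and $M=kL$. For large $N$,
\[
1/2\le k\theta\le1,\qquad L\ge N^{1/5},\qquad N/4\le M\le N/2.
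\]
Take $M$ input spins $X_i$, divided into $k$ groups of size $L$, and $M$ output spins $Y_j$. The other spins are free. Each output chooses one input in every group, independently and uniformly, and is coupled to it with strength $\theta$. Let $z_j\in\{0,1\}^M$ be the indicator vector of the choices of $Y_j$.

Given $X$, the outputs are independent, and $Y_j$ has mean $\phi_{z_j}$, where $\phi_z=\tanh(\theta\,z\cdot X)$. We may assume that $\hat Q$ has full support. Let $f_j$ be the mean of $Y_j$ given $X,Y_1,\dots,Y_{j-1}$ under $\hat Q$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:chain}
\KL P{\hat Q}\ge\frac12\sum_j\Ex_P(\phi_{z_j}-f_j)^2.
\end{equation}

\emph{Information about one output.} Fix $j$ and condition on the choices of all other outputs. Write $P_z$ for the model with $z_j=z$, and $\mu$ for the model in which the links of $Y_j$ are removed. Since $k\theta\le1$, we have $e^{-2}\le P_z/\mu\le e^2$.

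For two choices $z,z'$, put $\Delta=\theta Y_j(z'-z)\cdot X$. Then $|\Delta|\le2$, and
\[
\KL{P_z}{P_{z'}}=\log\Ex_{P_z}e^\Delta-\Ex_{P_z}\Delta\le\Ex_{P_z}(e^\Delta-1-\Delta)\le2e^2\,\Ex_\mu\Delta^2.
\]
For a fixed configuration and independent uniform $z,z'$, the mean of $\Delta^2$ is at most $2k\theta^2$. The mutual information between $z_j$ and the data is at most $n$ times the mean of $\KL{P_z}{P_{z'}}$, hence at most $4e^2nk\theta^2$. For $c_1$ small enough, this is at most $\frac18k\log L$.

The $k$ choices of $Y_j$ are independent, so their separate mutual informations with the data sum to at most this amount. Apply Fano's inequality to each choice. For large $N$, any estimate of $z_j$ has on average at most $k/8+k\log2/\log L\le k/4$ correct choices.

\emph{Cost of the wrong choices.} Let $\hat z$ minimize $\|\phi_z-f_j\|_{L^2(\mu)}$ over the admissible vectors $z$. It depends only on $\hat Q$ and on the choices of the other outputs, so the previous bound applies to it.

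Call an input \emph{light} if it has at most $4k$ links in $\mu$. At most $M/4$ inputs are not light, so on average at most $k/4$ of the choices of $Y_j$ are not light. Let $T_j$ be the number of light inputs chosen by $z_j$ but not by $\hat z$. Then $\Ex\,T_j\ge k/2$.

Under $\mu$, the inputs are independent given the outputs, and each light input has conditional variance at least $\cosh^{-2}4$. The derivative of $\tanh$ on $[-1,1]$ is at least $\cosh^{-2}1$. By the triangle inequality and the definition of $\hat z$,
\[
\|\phi_{z_j}-f_j\|^2_{L^2(\mu)}\ge\frac14\|\phi_{z_j}-\phi_{\hat z}\|^2_{L^2(\mu)}\ge\frac{\theta^2\,T_j}{4\cosh^41\,\cosh^24}.
\]
Since $P\ge e^{-2}\mu$, inequality (\ref{eq:chain}) gives $\KL P{\hat Q}\ge c'\theta^2\sum_jT_j$.

The sum $\sum_jT_j$ lies in $[0,kM]$ and has mean at least $kM/2$. It is therefore at least $kM/4$ with probability at least $1/3$. On this event the error is at least $c'\theta N/32$. The probability is an average over the random ferromagnet, so the same bound holds for at least one ferromagnet.
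\end{proof}

\section{Conclusion}
For unfrustrated Ising models, the worst-case error with $m$ links is of order $N^2/m$, and the worst-case error with $n$ observations is of order $N\sqrt{\log N/n}$, in the ranges of Theorems~\ref{thm:lowerlinks} and~\ref{thm:lowersamples}. Neither order depends on the temperature or on the degrees. Greedy corrections of the Bethe reference point attain the first. A quantized version attains both in polynomial time, from pair observations alone.

Two extensions remain open. For attractive couplings with fields of mixed signs, our bound still depends on the smallest entry of the pair tables (Proposition~\ref{prop:frustrated}), and we do not know whether this dependence can be removed. For interactions of order three or more, Theorems~\ref{thm:local} and~\ref{thm:quantized} apply, but we have no polynomial-time implementation of step S2 of Algorithm~2.

\end{document}
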